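# Sixth-root quantum mixing for slowly evolving sequences of Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sampling tasks in physics and machine learning require a fresh sample from every member of a slowly changing sequence of Markov chains. For reversible chains with $N$ states and spectral gap $\delta$, Orsucci, Briegel and Dunjko produce one coherent sample per chain with $\widetilde O(N^{1/4}\delta^{-1/2})$ quantum walk steps. We reduce this cost to $\widetilde O(\min\{N^{1/5}\delta^{-1/2},\,N^{1/6}\delta^{-7/12}\})$ by sharing a table of classical samples among many consecutive chains. We also prove that both exponents of $N$ are optimal, each in its own model. An algorithm that only reflects about the stationary states needs $\Omega(N^{1/5})$ reflections per chain, even to output classical samples. An algorithm with unrestricted use of the walk oracles needs $\Omega(N^{1/6}\delta^{-1/2})$ queries per coherent sample. For inverse polylogarithmic gaps, the query complexity per chain is therefore $\widetilde\Theta(N^{1/6})$.

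## 1 Introduction

A coherent sample of a distribution $\pi$ is the state $|\pi\rangle=\sum_x\sqrt{\pi(x)}\,|x\rangle$. If $\pi$ is stationary for a reversible Markov chain with gap $\delta$, a quantum walk reflects about $|\pi\rangle$ in about $\delta^{-1/2}$ steps [2, 3]. Preparing the state is much harder. Quantum simulated annealing does so by moving one copy through a sequence of chains whose consecutive stationary states overlap [4, 5, 6].

Orsucci, Briegel and Dunjko [1] asked for an independent output at *every* step of such a sequence. Each output leaves the algorithm, so new copies must be made continually. Their algorithm uses $\widetilde O(N^{1/4})$ reflections per step, which is, to our knowledge, the best bound known for this problem. They also proved that making one more sample from $c$ copies takes $\Omega(N^{1/4}/c^2)$ reflections, so their algorithm is optimal among reflection-based algorithms that keep few samples.

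In this work we keep polynomially many samples and spread the cost of collecting them over many steps. The resulting costs per step, without logarithmic factors, are as follows.

| Access to the chains | Ref. [1] | New upper bound | New lower bound |
|---|---|---|---|
| Reflections only | $N^{1/4}$ | $N^{1/5}$ | $N^{1/5}$ |
| Walk oracles | $N^{1/4}\delta^{-1/2}$ | $\min\{N^{1/5}\delta^{-1/2},N^{1/6}\delta^{-7/12}\}$ | $N^{1/6}\delta^{-1/2}$ |

The lower bounds place no restriction on memory.

Several ingredients have precedents for a single target state. Apers [7] amplifies from a large seed set to prepare the stationary state of a graph with $m$ edges in $\widetilde O(m^{1/3}\delta^{-1/3})$ steps, and asks how to construct seed sets for general chains. For uniform superpositions over $K$ elements, trade-offs between samples and reflections arise in approximate counting [8, 9]. The bound $\min\{K^{1/3},\sqrt{N/K}\}$ found there also peaks at $N^{1/5}$. Preprocessing reduces the cost of many copies for states with queryable amplitudes [10] and for random spanning trees [11]. Hao, Li, Liu and Zhan [12] clone Haar-random states optimally by repeatedly measuring copies and preparing twice as many.

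Our lower bounds use Zhandry's recording method [13], in its form for product distributions [14]. A conserved count of records appears in [12], and records with graph structure appear in lower bounds for welded trees [15, 16]. The main new tool here is a potential that counts the connected components of the recorded graph within a window of time.

## 2 Setting and tools

We are given ergodic reversible chains $P_1,\dots,P_T$ on $[N]$, with stationary distributions $\pi_t$. All their nontrivial eigenvalues have modulus at most $1-\delta$, for a known $\delta$. The sequence is *slowly evolving*: $\langle\pi_t|\pi_{t+1}\rangle^2\ge\eta$ for a known constant $\eta>0$.

At step $t$ we must hand a copy of $|\pi_t\rangle$ to a user. The user may choose $P_{t+1}$, subject to the promises, after measuring earlier outputs. An algorithm has error $\varepsilon$ if the user's final state is within trace distance $\varepsilon$ of the state obtained from exact, independent copies.

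As in [1], we start with $c=O(\log(NT/\varepsilon))$ independent classical samples of $\pi_1$. The notation $\widetilde O$ hides factors polylogarithmic in $N$, $T$, $1/\delta$ and $1/\varepsilon$.

### 2.1 Quantum walks

A *query* is a possibly controlled use of $U_t$ or $U_t^\dagger$, where $U_t$ is any unitary with

$$U_t|x\rangle|0\rangle=|x\rangle\sum_y\sqrt{P_t(x,y)}\,|y\rangle. \tag{1}$$

One query simulates one classical step. Phase detection on the Szegedy walk implements any partial reflection $I+(e^{i\phi}-1)|\pi_t\rangle\langle\pi_t|$ to error $\varepsilon'$ with $O(\delta^{-1/2}\log(1/\varepsilon'))$ queries and a polylogarithmic gate overhead [2, 3].

In the *reflection model*, the only oracles are the controlled operators $I-2|\pi_t\rangle\langle\pi_t|$. Two of these implement a partial reflection.

### 2.2 Amplification and transport

Suppose $|\langle\psi|\pi\rangle|\ge\gamma$. Fixed-point amplitude amplification [17] maps $|\psi\rangle$ to within trace distance $\varepsilon'$ of $|\pi\rangle$ using $O(\gamma^{-1}\log(1/\varepsilon'))$ partial reflections about the two states. Its schedule depends only on $\gamma$ and $\varepsilon'$.

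In particular, a copy of $|\pi_t\rangle$ can be *transported* to $|\pi_{t+1}\rangle$ with $\widetilde O(\delta^{-1/2})$ queries [6]. We treat these subroutines as exact until Appendix A.

## 3 Preparation from a table of samples

### 3.1 Seed lists

Call a random sequence $X_1,\dots,X_k$ a *seed list* for $\pi$ if each $X_i$ has law $\pi$ and

$$\sum_{j=1}^k\Pr[X_j=x\mid X_i=x]\le 3+k\pi(x)\qquad\text{for all }i,x. \tag{2}$$

Independent samples form a seed list. So do the states seen every $\tau=\lceil1/\delta\rceil$ steps along a trajectory started from $\pi$. Indeed, the spectral decomposition gives $P^n(x,x)\le\pi(x)+(1-\delta)^n$. The $j$th term of (2) is then at most $\pi(x)+e^{-|i-j|}$, and $\sum_{n\in\mathbb Z}e^{-|n|}<3$. Thus one sample can be extended to a seed list with $O(k/\delta)$ queries.

Let $f(\pi)=\sum_x\sqrt{\pi(x)}$. The next bound extends the single-sample identity $\mathbb E[\pi(X)^{-1/2}]=f(\pi)$ of [1].

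**Proposition 1.** *The empirical distribution $\nu$ of a seed list of length $k$ satisfies*

$$\mathbb E\big[\langle\nu|\pi\rangle^{-1}\big]\le1+\sqrt{3/k}\,f(\pi).$$

*Proof.* The overlap $\langle\nu|\pi\rangle$ is the $\nu$-average of $\sqrt{\pi/\nu}$. By convexity of $y\mapsto1/y$,

$$\langle\nu|\pi\rangle^{-1}\le\frac1k\sum_{i=1}^k\sqrt{\nu(X_i)/\pi(X_i)}.$$

Given $X_i=x$, Eq. (2) bounds the expectation of $\nu(x)$ by $\pi(x)+3/k$. By concavity of the square root, the $i$th summand has conditional expectation at most $1+\sqrt{3/(k\pi(x))}$. Averaging over $x\sim\pi$ proves the claim. ∎

### 3.2 Combining the seeds with the uniform distribution

A *table* of length $k$ consists of $c$ independent seed lists of length $k$. Let $\bar\nu$ be the average of their empirical distributions, let $u$ be uniform on $[N]$, and put $q=(u+\bar\nu)/2$.

**Corollary 1.** *Let $1\le k\le N$ and $\Lambda=(N/k)^{1/4}$. With probability at least $1-e^{-c/8}$, we have $\langle q|\pi\rangle\ge1/(34\Lambda)$.*

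*Proof.* First, $\langle q|\pi\rangle\ge\max\{\langle u|\pi\rangle,\langle\bar\nu|\pi\rangle\}/\sqrt2$. If $f(\pi)\ge(Nk)^{1/4}$, then $\langle u|\pi\rangle=f(\pi)/\sqrt N\ge1/\Lambda$, and we are done.

Otherwise the expectation in Proposition 1 is at most $3\Lambda$. By Markov's inequality, each list has overlap at least $1/(6\Lambda)$ with probability at least $1/2$. By Hoeffding's inequality, at least $c/4$ lists do so, except with probability $e^{-c/8}$. The overlap is concave in the distribution, so $\langle\bar\nu|\pi\rangle\ge1/(24\Lambda)$. Finally, $24\sqrt2<34$. ∎

> **Algorithm 1: PrepareFromTable**
>
> **Output:** a copy of $|\pi\rangle$.
>
> **Input:** a table of length $k$ for $\pi$; access to the chain.
>
> 1. Prepare $|q\rangle$. The distribution $q$ is known, so this needs no queries.
> 2. Amplify $|q\rangle$ to $|\pi\rangle$ with overlap parameter $1/(34\Lambda)$.

Each call costs $\widetilde O((N/k)^{1/4}\delta^{-1/2})$ queries and leaves the table unchanged.

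## 4 Sampling along a slowly evolving sequence

A table for $\pi_t$ may have negligible overlap with the stationary states a logarithmic number of steps later. It can nevertheless serve those steps, because we can prepare $|\pi_t\rangle$ first and then transport it. We therefore build tables only at the checkpoints $t_j=1+jL$, $j\ge0$. Block $j$ consists of the steps $t_j,\dots,t_{j+1}-1$.

Tables are renewed in one of two modes. In mode R, every entry is obtained by measuring a coherent sample, so $m=ck$ samples are needed. In mode W, only the first entry of each list is obtained in this way, so $m=c$, and the classical walk supplies the rest.

> **Algorithm 2: SampleBlock**
>
> **Output:** a copy of $|\pi_t\rangle$ at each step of block $j$; a table for $\pi_{t_{j+1}}$, unless the sequence has ended.
>
> **Input:** a table for $\pi_{t_j}$; access to the chains as they arrive.
>
> 1. Prepare $L+m$ copies of $|\pi_{t_j}\rangle$ with Algorithm 1.
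> 2. At each step, output one copy. When the next chain arrives, transport all remaining copies to it.
> 3. Measure the last $m$ copies. In mode R, split the outcomes into $c$ lists. In mode W, extend each outcome to a seed list using $P_{t_{j+1}}$.

**Theorem 1.** *Let $L=\lceil\min\{N^{1/5},N^{1/6}\delta^{-1/12}\}\rceil$. After a one-time cost of $\widetilde O(L^2\delta^{-1/2})$ queries, the sampling problem can be solved with error $\varepsilon$ using*

$$\widetilde O(L\delta^{-1/2})=\widetilde O\big(\min\{N^{1/5}\delta^{-1/2},\,N^{1/6}\delta^{-7/12}\}\big)$$

*queries per step, in either of the following ways.*

*(a) The bound is amortized over blocks of $L$ steps. Only two consecutive chains are accessible at a time, and $\widetilde O(L)$ qubits are stored.*

*(b) The bound holds at every step, and only classical information passes between steps. The $2L$ most recent chains are accessible.*

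*In the reflection model the same statements hold with $L=\lceil N^{1/5}\rceil$ and without the factors $\delta^{-1/2}$.*

*Proof.* Correctness follows by induction from Corollary 1. The errors are summed in Appendix A.

(a) Step 1 of Algorithm 2 makes $L+m$ preparations, and step 2 makes at most $L(L+m)$ transports. In mode R, take $k=L$. The cost of a block divided by $L$ is

$$\widetilde O\Big(\delta^{-1/2}\big[(N/L)^{1/4}+L\big]\Big). \tag{3}$$

For $L=\lceil N^{1/5}\rceil$ this is $\widetilde O(N^{1/5}\delta^{-1/2})$. This mode uses only reflections.

In mode W the corresponding cost is

$$\widetilde O\Big(\delta^{-1/2}\big[(N/k)^{1/4}+L\big]+\frac{k}{L\delta}\Big). \tag{4}$$

We use this mode when $\delta\ge N^{-2/5}$, which is exactly when $N^{1/6}\delta^{-1/12}\le N^{1/5}$. With $k=\lceil(N\delta)^{1/3}\rceil$, all three terms of (4) are $\widetilde O(N^{1/6}\delta^{-7/12})$.

It remains to build the first table. In mode W we extend the $c$ initial samples, at cost $\widetilde O(k/\delta)=\widetilde O(L^2\delta^{-1/2})$. In mode R the initial samples form a table of length one. From a table of length $k'$ we obtain one of length $\min\{2k',L\}$ by preparing and measuring at most $2ck'$ copies, as in the doubling scheme of [12]. The costs form a geometric series with sum $\widetilde O(L^{3/4}N^{1/4}\delta^{-1/2})=\widetilde O(L^2\delta^{-1/2})$.

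(b) Keep the same parameters, but prepare each copy only when it is needed. Block $0$ uses the first table, and block $j\ge1$ uses the table for $\pi_{t_{j-1}}$. Each output takes one preparation and fewer than $2L$ transports, all within the current step. This costs $\widetilde O(L\delta^{-1/2})$.

The table for $\pi_{t_j}$, $j\ge1$, is built during block $j$ from copies of $|\pi_{t_j}\rangle$ made in the same way. In mode R we make and measure $c$ copies per step. In mode W we make and measure $c$ copies in the first step, and divide the $O(ck/\delta)$ classical walk steps evenly over the block. Both fit within the stated cost per step. No quantum state is kept between steps. ∎

With a quantum-readable classical memory for the tables, the gate counts match these query counts up to logarithmic factors. Version (a) attains $\widetilde O(N^{1/5}\delta^{-1/2})$ gates per step in the ordinary circuit model as well. Both statements are proved in Appendix A.

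There is also a gain when, exactly as in [1], only $c$ classical samples pass between steps and only two chains are accessible. At each step, extend the samples of the previous chain to a table, then prepare and transport $c+1$ copies. Output one copy and measure the others. This is (4) with $L=1$. For $\delta\ge N^{-1/2}$, the choice $k=\lceil N^{1/5}\delta^{2/5}\rceil$ gives $\widetilde O(N^{1/5}\delta^{-3/5})$ queries, which improves on [1] by a factor $(N\delta^2)^{1/20}$.

## 5 Optimality of the exponents

In both lower bounds the algorithm has unlimited memory and access to all $T$ oracles from the outset. It may query them in superposition over $t$. It may also start from any state that depends only on the first chain, so preprocessing of that chain is free. Queries are counted in the worst case, and $\eta=1/5$. The parameter $L$ is a sufficiently large multiple of four.

**Theorem 2.** *Let $N=2L^5$ and $T\ge4L$. Suppose that, on every slowly evolving sequence, an algorithm in the reflection model outputs for each $t$ a label whose law is within total variation distance $1/2$ of $\pi_t$. Then it uses $\Omega(TN^{1/5})$ reflections.*

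**Theorem 3.** *Let $N=2L^6$, $4L\le T\le2^L$ and $0<\delta\le1/20$. Suppose that, on every slowly evolving sequence with gaps at least $\delta$, an algorithm with oracles (1) outputs registers whose reduced states satisfy $\langle\pi_t|\rho_t|\pi_t\rangle\ge1/2$ for all $t$. Then it makes $\Omega(TN^{1/6}\delta^{-1/2})$ queries.*

The proofs occupy Appendices B–D. For Theorem 3, the chain $P_t$ walks between layers $t$ and $t+1$ of a random graph with hidden vertex labels. The algorithm's correlations with the input are described by a recorded subgraph. A query mostly adds or removes a leaf, which preserves the number of components. A coherent sample, however, requires an isolated vertex.

An algorithm can obtain components in three ways. It can create them through transitions of amplitude $O(1/L)$, bring them in from about $L$ layers away, or record about $L^2$ variables so that the next $L$ components become cheap. Our potential charges $\Omega(L)$ queries per output for any combination of these.

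## 6 Discussion

The cost per step is $\widetilde\Theta(N^{1/5})$ in the reflection model. With walk oracles and inverse polylogarithmic gaps, it is $\widetilde\Theta(N^{1/6})$ for coherent samples. Access to the transitions thus gives a provable polynomial advantage over reflections.

Two questions remain open. For small gaps, the bounds of Theorems 1 and 3 differ by a factor $\min\{\delta^{-1/12},N^{1/30}\}$, which we have not closed. Also, our tables have size polynomial in $N$, whereas the algorithm of [1] uses polylogarithmic memory. Eq. (3) interpolates between the two algorithms, but we have not shown that it is optimal at every memory size.

## Appendix A: Errors and gate counts

**Errors.** The algorithms make $n\le cT\,\mathrm{poly}(N)$ calls to preparation and transport. Consider the ideal process in which every call returns its exact target state. Given the history, each new table in this process consists of $c$ independent seed lists. It therefore violates the bound of Corollary 1 with probability at most $e^{-c/8}$. This also holds for adaptively chosen chains, since a chain is fixed before its table is sampled.

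Replace the real calls by ideal ones in chronological order. When a call is replaced, its input is that of the ideal process. If each call is run with precision $\varepsilon'$, the replacement changes the final state by at most $\varepsilon'+e^{-c/8}$ in trace distance. Taking $\varepsilon'=\varepsilon/(2n)$ and a sufficiently large $c=O(\log(NT/\varepsilon))$ gives total error at most $\varepsilon$.

**Gates.** Store the entries of a table in a binary trie with a count at each node. The trie has $O(ck\log N)$ nodes, and an insertion takes $\widetilde O(1)$ operations. The $q$-probability of any bit prefix can be computed with $O(\log N)$ look-ups. Rotating one qubit at a time according to the conditional prefix probabilities [18] then prepares $|q\rangle$ with $\widetilde O(1)$ gates and look-ups. The same holds for partial reflections about $|q\rangle$. This proves the claim for quantum-readable memory.

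In version (a) with mode R, run all $\widetilde O(L)$ preparations of a block in parallel. They follow the same schedule and read one table of size $\widetilde O(L)$. A reversible sorting network performs $r$ simultaneous coherent look-ups in a memory of $r$ words of $b$ bits with $r\,\mathrm{poly}(b,\log r)$ gates [19]. Each look-up thus costs $\widetilde O(1)$ ordinary gates on average.

## Appendix B: Framework for the lower bounds

**Layers and labels.** Put $M=L^2$ and $N=2KM$, with $K$ chosen later. There are layers $1,\dots,T+1$, each with $K$ vertices. Every vertex $v$ has an independent uniform key $s_v\in\mathbb Z_M$. Let $V_t$ be the union of layers $t$ and $t+1$.

Identify $[N]$ with $\{0,1\}\times[K]\times\mathbb Z_M$. At time $t$, read $(b,i,s)$ as $(v,s)$, where $v$ is the $i$th vertex of the layer of $V_t$ with parity $b$. The label is *valid* if $s=s_v$. Define

$$|\alpha_t\rangle=\frac1{\sqrt{2K}}\sum_{v\in V_t}|v,s_v\rangle .$$

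The shared layer gives $\langle\alpha_t|\alpha_{t+1}\rangle\ge1/2$. In Appendix D the input also contains an independent bit $e_{vw}$, equal to one with probability $p$, for each pair of vertices in adjacent layers.

**Databases.** Give each random variable a register in the state $|\varnothing\rangle=\sum_z\sqrt{\Pr[z]}\,|z\rangle$. Control the oracles and the algorithm's initial state on these registers, and defer all measurements. This reproduces the algorithm's behavior on a random input. Let $|\Psi\rangle$ be the final joint state.

On each input register set $\Pi^0=|\varnothing\rangle\langle\varnothing|$ and $\Pi^1=I-\Pi^0$. A *database* $D$ is a set of variables, which we call *recorded*. Its projector $\Pi_D$ applies $\Pi^1$ to the recorded variables and $\Pi^0$ to the others. We identify a function $G(D)$ with the operator $\sum_DG(D)\Pi_D$.

The *block* $i\to j$ of an operator $X$ on one input register is $\Pi^jX\Pi^i$. We use three operators, each of norm one.

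- $Z_{v,s}=|s\rangle\langle s|$ acts on the register of $s_v$. Every block other than $1\to1$ has squared norm at most $1/M$.
- $J_v=\sum_s|s\rangle\otimes Z_{v,s}$ copies $s_v$ to a new register. Since $J_v^\dagger\Pi^0J_v=I/M$, its blocks ending in $0$ have squared norm at most $1/M$.
- $E_{vw}=|1\rangle\langle1|$ acts on the register of $e_{vw}$. Its block $0\to0$ has squared norm $p^2$. Its blocks $0\to1$ and $1\to0$ have squared norm at most $p$.

The isometry

$$\mathcal J_t=\frac1{\sqrt{2K}}\sum_{v\in V_t}|v\rangle\otimes J_v$$

appends $|\alpha_t\rangle$ to the input registers.

**Lemma 1.** *Let each $X_w$ be a scalar multiple of a tensor product of blocks, acting as the identity on the other variables. When $X_w\Pi_D\ne0$, let $D_w$ be the resulting database. For orthonormal vectors $|w\rangle$ and any function $\varphi$,*

$$\Big\|\sum_{w,D}\varphi(D,D_w)\,|w\rangle\otimes X_w\Pi_D\Big\|^2\le\max_D\sum_w|\varphi(D,D_w)|^2\,\|X_w\Pi_D\|^2. \tag{5}$$

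*Proof.* Call the operator on the left $Y$. For fixed $w$, the map $D\mapsto D_w$ is injective. All cross terms in $Y^\dagger Y$ therefore vanish, leaving $\sum_{w,D}|\varphi(D,D_w)|^2\,\Pi_DX_w^\dagger X_w\Pi_D$. This is block diagonal in $D$, and (5) follows. ∎

**Windows.** Take centers $a=L+2,3L+2,\dots$ with $a+L-1\le T$. There are $\lfloor(T-1)/(2L)\rfloor\ge T/(4L)$ of them. In the window centered at $a$, a vertex of layer $\ell$ has weight

$$\omega(v)=\max\{0,\,1-|\ell-a|/L\}.$$

A vertex is *interior* if its weight is positive. The *local variables* of the window are the keys of interior vertices and the edge bits with an interior endpoint.

The times $a-L\le t\le a+L-1$ *belong* to the window. Each time belongs to at most one window, and time $1$ belongs to none. The oracle $O_t$ will depend only on the keys and edge bits within $V_t$. It therefore involves local variables of a window only if $t$ belongs to that window.

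The *test times* of the window are $a,a+2,\dots,a+L/2-2$. There are $L/4$ of them. Their sets $V_t$ are disjoint and consist of vertices of weight at least $1/2$.

**Lemma 2.** *Suppose each window has a real function $G$ of its recorded local variables such that $G(\emptyset)=0$, $\|[G,O_t]\|\le\beta$ for all $t$ belonging to the window, and $\langle\Psi|G|\Psi\rangle\ge L/24$. Then the algorithm makes at least $T/(96\beta)$ queries.*

*Proof.* Let $\widehat G$ be the sum of these functions over all windows. Its initial expectation is zero, because the first chain involves no local variable. Its final expectation is at least $T/96$.

Operations other than queries commute with $\widehat G$. A query is a direct sum of operators $O_t^{\pm1}$ and identities, and each of these fails to commute with at most one summand of $\widehat G$. Its commutator with $\widehat G$ thus has norm at most $\beta$, so it changes the expectation by at most $\beta$. ∎

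## Appendix C: Lower bound on the number of reflections

We prove Theorem 2. Take $K=L^3$ and $O_t=I-2\mathcal J_t\mathcal J_t^\dagger$, the reflection about $|\alpha_t\rangle$.

To obtain ergodic chains, let $\pi_t=(1-\zeta)\alpha_t+\zeta u$ and $P_t(x,y)=\pi_t(y)$. For a fixed algorithm and sufficiently small $\zeta>0$, the sequence is slowly evolving, and replacing its reflections by $O_t$ changes the final state by $o(1)$. With the oracles $O_t$, each output is therefore valid with probability at least $1/2-o(1)$. Here and below, $o(1)$ refers to $L\to\infty$.

Fix a window and define

$$\Phi(D)=\sum_{v:\,s_v\in D}\omega(v),\qquad G=\min\{\Phi,L\}.$$

**Effect of one query.** Let $\omega_t$ be the weight of layer $t$, and put $G'=\min\{\Phi+\omega_t,L\}$. We bound $G\mathcal J_t-\mathcal J_tG'$ by splitting $J_v$ into its four blocks and applying Lemma 1 with $\varphi=G(D_v)-G'(D)$.

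- For a block ending in $0$, we have $|\varphi|\le2$, so the right side of (5) is at most $4/M$.
- For the block $0\to1$, we have $|\varphi|\le|\omega(v)-\omega_t|\le1/L$, so it is at most $L^{-2}$.
- For the block $1\to1$, we have $\varphi=0$ unless $\Phi(D)<L$. In that case $\varphi^2\le\omega_t^2\le2\omega(v)+2L^{-2}$. Only recorded keys contribute, so the right side is at most $L/K+2L^{-2}=3L^{-2}$.

Hence $\Delta=G\mathcal J_t-\mathcal J_tG'$ has norm $O(1/L)$. Since $[G,\mathcal J_t\mathcal J_t^\dagger]=\Delta\mathcal J_t^\dagger-\mathcal J_t\Delta^\dagger$, we get $\|[G,O_t]\|=O(1/L)$.

**Final value.** For a test time $t$, let $Y_t(D)$ indicate that some key of $V_t$ is recorded. The projector onto a valid $t$th output is $S_t=\sum_{v\in V_t,\,s}|v,s\rangle\langle v,s|\otimes Z_{v,s}$. It satisfies $\|S_t(I-Y_t)\|\le M^{-1/2}$, so

$$\|Y_t\Psi\|\ge\|S_t\Psi\|-1/L.$$

Thus $\langle\Psi|Y_t|\Psi\rangle\ge1/3$ for large $L$. Summing over the test times, $G\ge\frac12\sum_tY_t$, and so $\langle\Psi|G|\Psi\rangle\ge L/24$. Lemma 2 gives $\Omega(TL)=\Omega(TN^{1/5})$ reflections. ∎

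## Appendix D: Lower bound on the number of walk queries

We prove Theorem 3. Set

$$K=L^4,\qquad d=L^2,\qquad p=d/K=L^{-2},\qquad\theta=\arcsin(2\sqrt\delta)<1/2 .$$

**The oracles.** For a label $x=(v,s)$ at time $t$, define

$$|h_x\rangle=\begin{cases}d^{-1/2}\sum_we_{vw}|w,s_w\rangle&\text{if }s=s_v,\\ |v,s+1\rangle&\text{otherwise,}\end{cases}$$

where $w$ ranges over the other layer of $V_t$. This vector is orthogonal to $|x\rangle$. Let

$$H_t=\sum_x|x\rangle\langle x|\otimes\big(|h_x\rangle\langle x|-|x\rangle\langle h_x|\big),\qquad O_t=e^{\theta H_t}\,\mathrm{Copy},$$

where $\mathrm{Copy}$ is a fixed unitary sending $|x,0\rangle$ to $|x,x\rangle$. The operator $O_t$ is unitary for every input, and

$$O_t|x,0\rangle=|x\rangle\Big(\cos(\theta\|h_x\|)\,|x\rangle+\frac{\sin(\theta\|h_x\|)}{\|h_x\|}\,|h_x\rangle\Big). \tag{6}$$

**Proposition 2.** *An algorithm as in Theorem 3, run with the oracles $O_t$, satisfies $\|\mathcal J_t^\dagger\Psi\|^2\ge1/2-o(1)$ for every $t$. Here $\mathcal J_t^\dagger$ acts on the $t$th output and the input registers.*

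*Proof.* Let $B_t$ be the $K\times K$ matrix of edge bits between the layers of $V_t$. Call an input *typical* if, for all $t$, every row and column sum of $B_t$ is within $dL^{-1/4}$ of $d$, and $\|B_t-p\mathbf1\mathbf1^{\mathsf T}\|\le dL^{-1/4}$.

The matrix $B_t-p\mathbf1\mathbf1^{\mathsf T}$ is a sum of independent centered matrices of norm at most one, with variance parameter at most $d$. The matrix Bernstein inequality [20, Theorem 1.6] gives

$$\Pr\big[\|B_t-p\mathbf1\mathbf1^{\mathsf T}\|\ge y\big]\le2K\exp\Big(-\frac{y^2/2}{d+y/3}\Big).$$

Together with Chernoff's bound for the degrees, this shows that an input is atypical with probability at most $O(TK)e^{-\Omega(L^{3/2})}=o(1)$.

Fix a typical input. The amplitudes in (6) are nonnegative, so they define a chain through (1). Let $g_v$ be the degree of $v$ within $V_t$. A valid label moves to the valid label of a uniformly random neighbor with probability

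$$r_v=\sin^2\big(\theta\sqrt{g_v/d}\big)=(1+o(1))\,4\delta,$$

and otherwise stays. On valid labels the chain is thus reversible with weights $g_v/r_v$, which agree up to factors $1+o(1)$.

If $A$ is the adjacency matrix on $V_t$, the symmetrized transition matrix on valid labels is $(1-4\delta)I+4\delta A/d$, up to an error of norm $o(\delta)$. The matrix $A/d$ has one eigenvalue $1+o(1)$, one eigenvalue $-1+o(1)$, and all others $o(1)$. Hence all nontrivial eigenvalues on valid labels lie in $[1-9\delta,1-3\delta]$.

An invalid label $(v,s)$ moves to $(v,s+1)$ with probability $4\delta$, and otherwise stays. The invalid labels therefore form directed paths into the valid ones, and contribute only the eigenvalue $1-4\delta$.

Now give each path edge a reverse transition of probability $\zeta>0$, taken from the holding probability. The new chain is ergodic. It is also reversible, with weights that decrease by a factor $\zeta/(4\delta)$ at each step away from a valid label. As $\zeta\to0$, its eigenvalues and stationary distribution converge to those above. For small $\zeta$ its gap is therefore at least $\delta$, and its stationary state is within $o(1)$ of $|\alpha_t\rangle$. Consecutive squared overlaps are at least $1/4-o(1)\ge1/5$, so the promises hold.

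Composing $O_t$ with a small rotation controlled on $x$ gives an oracle (1) for the new chain that tends to $O_t$ as $\zeta\to0$. There are finitely many inputs and queries, so we can fix one $\zeta$ for which replacing these oracles by $O_t$ changes every final state by $o(1)$. We keep the initial state associated with this $\zeta$. The average of $\langle\alpha_t|\rho_t|\alpha_t\rangle$ over all inputs is then at least $1/2-o(1)$, and this average equals $\|\mathcal J_t^\dagger\Psi\|^2$. ∎

**The potential.** Fix a window, and let $n(D)$ be the number of recorded local variables. The graph $\Gamma(D)$ has an edge $vw$ for each recorded local bit $e_{vw}$. Its vertices are the endpoints of these edges and the interior vertices with a recorded key, so there are at most $2n(D)$ of them. Define

$$\Phi(D)=\sum_{\text{components }C\text{ of }\Gamma(D)}\ \max_{v\in C}\omega(v)\;+\;\frac{n(D)}L,\qquad G=\min\{\Phi,L\}.$$

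Adding or removing one variable changes $\Phi$ by at most $2$. Also, $G(D)=L$ whenever $n(D)\ge L^2$.

**Proposition 3.** *For every $t$ belonging to the window, $\|[G,O_t]\|=O(\sqrt\delta/L)$.*

*Proof.* Since $H_t$ is anti-Hermitian, the identity

$$[G,e^{\theta H_t}]=\int_0^\theta e^{yH_t}[G,H_t]\,e^{(\theta-y)H_t}\,dy$$

gives $\|[G,O_t]\|\le\theta\|[G,H_t]\|$. As $\theta=O(\sqrt\delta)$, it suffices to prove $\|[G,H_t]\|=O(1/L)$.

The operator $H_t$ is block diagonal in its first label $x=(v,s)$. Its restriction to that label is $F-F^\dagger$, where

$$F=|v,s+1\rangle\langle x|\otimes(I-Z_{v,s})+\Big(\sum_w|w\rangle\otimes d^{-1/2}Z_{v,s}E_{vw}J_w\Big)\langle x| .$$

So it is enough to bound $[G,F]$. In the first term of $F$, the diagonal blocks commute with $G$. The other two blocks have norm at most $1/L$ and change $G$ by at most $2$. This term contributes $O(1/L)$.

In the second term, $Z_{v,s}$, $E_{vw}$ and $J_w$ act on distinct variables. Splitting each into its four blocks gives $64$ operators of the form $\sum_w|w\rangle\otimes X_w$. Fix one of them and a database $D$, and write

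$$\lambda_w=\|X_w\Pi_D\|^2,\qquad\varphi_w=G(D_w)-G(D).$$

By Lemma 1, it suffices to show

$$\sum_w\lambda_w\varphi_w^2=O(L^{-2}). \tag{7}$$

At most three variables change, so $|\varphi_w|\le6$, and all $\varphi_w$ vanish if $n(D)\ge L^2+3$. We may therefore assume $n(D)\le2L^2$. All bits $e_{vw}$ used at time $t$ are local, so at most $n(D)$ of them are recorded. The block of $E_{vw}$ then gives these bounds:

| Block of $E_{vw}$ | Bound on each $\lambda_w$ | Bound on $\sum_w\lambda_w$ |
|---|---|---|
| $0\to0$ | $p^2/d$ | $L^{-2}$ |
| $1\to0$ | $p/d=1/K$ | $n(D)/K\le2L^{-2}$ |
| $1\to1$ | $1/d$ | $n(D)/d\le2$ |
| $0\to1$ | $1/K$ | $1$ |

The first two rows imply (7). If the block of $Z_{v,s}$ is not $1\to1$, or the block of $J_w$ ends in $0$, every bound gains a factor $1/M=L^{-2}$, and (7) again follows. In the remaining cases, $s_v$ is recorded both before and after, and $s_w$ is recorded afterwards.

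*Edge block $1\to1$.* The edge $vw$ and its endpoints already lie in $\Gamma(D)$, so the graph does not change. The count $n$ changes by at most one. Thus $|\varphi_w|\le1/L$, which gives (7).

*Edge block $0\to1$.* At most $4L^2$ choices of $w$ lie in $\Gamma(D)$. They contribute at most $36\cdot4L^2/K=O(L^{-2})$. Consider any other $w$.

- If $v\in\Gamma(D)$, then $w$ becomes a new leaf of the component of $v$. The maximum weight in that component rises by at most $1/L$.
- If $v\notin\Gamma(D)$, then $v$ is not interior, because its key is recorded. The new component $\{v,w\}$ has maximum weight at most $1/L$.

In both cases $n$ rises by at most two, so $|\varphi_w|\le3/L$. These choices contribute at most $9L^{-2}$, which completes the proof of (7). ∎

**Proposition 4.** *For large $L$, every window satisfies $\langle\Psi|G|\Psi\rangle\ge L/24$.*

*Proof.* For a test time $t$, let $Y_t(D)=1$ if $n(D)\ge L^2$ or if $\Gamma(D)$ has an isolated vertex in $V_t$. Let $Y_t(D)=0$ otherwise.

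We claim that $\|(I-Y_t)\mathcal J_t\|=O(1/L)$. Split $J_v$ into blocks and apply Lemma 1 with $\varphi=1-Y_t(D_v)$. For a block ending in $0$, the right side of (5) is at most $1/M$.

For a block ending in $1$, we have $D\subseteq D_v$, so $\varphi=0$ unless $n(D)<L^2$. Every $v\in V_t$ is interior. If $v\notin\Gamma(D)$, it therefore becomes an isolated vertex of $\Gamma(D_v)$, and again $\varphi=0$. At most $2L^2$ choices of $v$ remain, so the right side of (5) is at most $2L^2/(2K)=L^{-2}$. This proves the claim.

It follows that $\|\mathcal J_t^\dagger\Psi\|\le\|Y_t\Psi\|+O(1/L)$. By Proposition 2, $\langle\Psi|Y_t|\Psi\rangle\ge1/3$ for large $L$.

Finally, $G\ge\frac12\sum_tY_t$, where the sum runs over the $L/4$ test times. If $n(D)\ge L^2$, this holds because $G(D)=L$. Otherwise each $t$ with $Y_t(D)=1$ supplies a distinct component of weight at least $1/2$. Taking expectations gives the result. ∎

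*Proof of Theorem 3.* By Propositions 3 and 4, Lemma 2 applies with $\beta=O(\sqrt\delta/L)$. The algorithm therefore makes $\Omega(TL\delta^{-1/2})=\Omega(TN^{1/6}\delta^{-1/2})$ queries. ∎
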